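# Identifiability and Efficient Recovery in Non-linear Matrix Completion with Multiple Latent Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matrices with entries $\phi(Z^1_{ij},\dots,Z^m_{ij})$, where $Z^1,\dots,Z^m$ are $n\times n$ latent matrices of rank $r$ and $\phi$ is an unknown Lipschitz decoder, which need not be monotone or smooth. Here $m$ and $r\geqslant3$ are fixed and known, and the embeddings are drawn from unknown densities bounded above and below on a product of spherical shells. Under three explicit non-degeneracy conditions on $\phi$, we prove that the predictions determine every latent matrix up to order and scale, and the embeddings up to linear maps. For one latent matrix, the conditions only require that $\phi$ is not even on a specified interval. We then show that, for bounded Lipschitz models, the embedding error is at most a constant times the prediction error. Finally, we give a polynomial-time algorithm which uses $N\geqslant Cn\log n$ uniformly sampled entries with bounded noise. It recovers the embeddings and the matrix with root mean square error $\widetilde O(\sqrt{n/N}+n^{-1/(mr)})$. For $N\leqslant n^{1+2/(mr)}$, this embedding error is optimal up to a logarithm, even among estimators that know the decoder. The constants depend on the model and are not explicit.

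## 1. Introduction

Matrix Completion (MC) asks for an estimate of a matrix $\mathrm G\in\mathbb R^{n\times n}$ from $N\ll n^2$ of its entries. When $\mathrm G$ has low rank, the theory goes well beyond prediction: under standard conditions, the row and column embeddings can be recovered efficiently, up to a linear change of coordinates (Candès & Recht, 2009).

Many models used in practice are non-linear. Neural network matrix factorization (Dziugaite & Roy, 2015) feeds several inner products of embeddings into a trainable network. Ledent & Alves (2024) proved generalization bounds for a broad family of such predictors, whose core is

$$\mathrm G_{ij}=\phi\big(Z^1_{ij},\dots,Z^m_{ij}\big),\qquad Z^a_{ij}=\langle u_i^a,v_j^a\rangle .\tag{1}$$

They call the case $m=1$ Functionally Rescaled Matrix Completion (FRMC), and show that learning $\phi$ then adds almost nothing to the sample complexity. In their experiments, FRMC also recovers the true function and the true latent matrix.

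A risk bound cannot explain this observation, since very different embeddings and decoders might produce the same predictions. The doubt is stronger for $m\geqslant2$, where each entry mixes $m$ latent numbers into one through an unknown map. Unknown non-linear mixing generally destroys identifiability (Hyvärinen & Pajunen, 1999). Moreover, the risk bounds come with no efficient way of minimizing the risk.

We show that the latent matrices in (1) can be separated, stably and in polynomial time. Throughout, $m$ and $r\geqslant3$ are fixed and known, and the embeddings have densities on the domains described in Section 3. Our contributions are the following:

- For a non-degenerate Lipschitz decoder, we prove that any other Lipschitz representation with the same $m$ and $r$ differs by a permutation of the latent matrices and linear maps (Theorem 3.1). This covers non-degenerate ReLU decoders. We also show why each non-degeneracy condition is needed (Proposition 3.2).
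- On bounded domains, we prove that the embedding error of every bounded Lipschitz model is at most a constant times its prediction error (Theorem 3.3). Risk bounds for such models therefore become recovery guarantees.
- For uniform sampling and bounded noise, we give a polynomial-time algorithm with error $O(\sqrt{n\log n/N})$ when $Cn\log n\leqslant N\leqslant n^{1+2/(mr)}$ (Theorem 3.5). In this range, knowing the decoder could improve the embedding error by at most a factor of order $\sqrt{\log n}$ (Proposition 3.6).

Table 1: Root mean square prediction error at fixed architecture, omitting logarithms. The rows make different assumptions, which are discussed in Section 2.

| Work | Unknown decoder | Error | Efficient algorithm | Embeddings recovered |
|---|---|---|---|---|
| Ganti et al. (2015) | Monotone, $m=1$ | Needs $N\gg n^{4/3}$ | Yes | Not shown |
| Xu (2018), for networks | Any Lipschitz kernel | $(n/N)^{1/(mr+2)}$ | Yes | Not shown |
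| Ledent & Alves (2024) | Lipschitz ($m=1$) or network | $(n/N)^{1/4}$ | Not given | Not shown |
| Theorem 3.5 | Non-degenerate Lipschitz | $\sqrt{n/N}+n^{-1/(mr)}$ | Yes | At the same rate |

## 2. Related Works

**Generalization in Non-linear MC:** The bounds of Ledent & Alves (2024) allow arbitrary sampling, misspecified models, Schatten constraints and an additional neural encoding. Their constants are explicit. Our results do not subsume those bounds. We assume a well-specified model of exact rank and obtain a different kind of conclusion.

**Unknown Monotone Links:** The monotone model with $m=1$ goes back to Kruskal & Shepard (1974). Ganti et al. (2015) studied its completion. Uniqueness theorems are available for the related problem of ordinal embedding (Kleindessner & von Luxburg, 2014; Arias-Castro, 2017; Arias-Castro et al., 2023). These works rely on the link preserving the order of the latent entries, which ours need not do.

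**Known Links or Known Latent Laws:** Factor recovery is well understood when the link is known (Chen et al., 2021; Chen & Li, 2022; Huang & Gu, 2026). Roeder et al. (2021) prove linear identifiability of learned representations for a softmax link. Araya Valdivia & De Castro (2019) recover inner products under an unknown link and a spectral gap condition, for points that are uniform on a sphere. We know of no earlier result that separates several latent matrices when both the decoder and the latent laws are unknown.

**General Latent Variable Models:** Model (1) is a Lipschitz kernel in $mr$ latent dimensions. For general kernels, combinatorial least squares attains fast prediction rates (Gao et al., 2016). The guarantees for spectral and local methods deteriorate with the latent dimension (Xu, 2018; Feng, 2023). A general kernel determines the latent variables only up to non-linear reparametrization.

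**Techniques:** We borrow the idea of reading indices from gradients (Härdle & Stoker, 1989), the projection away from a nuisance function (Bickel et al., 1993), and exhaustive sampling (Arora et al., 1999). We use Rademacher's theorem, Lipschitz extension, the density theorem and the area formula in their standard forms (Evans & Gariepy, 2015).

## 3. Main Results

**Notation and Setting:** Fix $m\geqslant1$ and $r\geqslant3$, and let $R=mr$. A vector $u\in\mathbb R^R$ consists of blocks $u^1,\dots,u^m\in\mathbb R^r$. We write

$$z(u,v)=\big(\langle u^1,v^1\rangle,\dots,\langle u^m,v^m\rangle\big).$$

For $\lambda\in\mathbb R^m$, the operation $\lambda\circ{}$ multiplies the $a$th block or coordinate by $\lambda_a$. Given $0<\rho_1<\rho_2$, let

$$\mathcal D=\{u:\rho_1<|u^a|<\rho_2\text{ for all }a\},\qquad Q=(-\rho_1\rho_2/4,\ \rho_1\rho_2/4)^m .$$

The embeddings lie in $\mathcal D$. Each $u\in\mathcal D$ produces all latent values in $Q$ as $v$ varies. In Theorem 3.1 only, we also allow the *unbounded case*, where $\mathcal D$ contains all vectors with non-zero blocks and $Q=\mathbb R^m$. This covers Gaussian embeddings.

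**Symmetries:** Let $\mathcal G$ be the group of maps

$$\gamma:(u,v)\mapsto\Big(\big(P_au^{\pi(a)}\big)_a,\ \big(\kappa_aP_a^{-\top}v^{\pi(a)}\big)_a\Big),$$

where $\pi$ is a permutation, each $P_a$ is invertible and each $\kappa_a\neq0$. Such a map permutes and rescales the latent matrices. When we apply $\gamma$ to a model, we also adjust its decoder so that the predictions stay the same.

**Non-degeneracy:** Let $\phi:\mathbb R^m\to\mathbb R$ be locally Lipschitz. Its partial derivatives $\phi_a$ exist almost everywhere. We call $\phi$ *non-degenerate on $Q$* if the following hold, where functions on $Q$ are identified when they agree almost everywhere.

- **(N1)** For $a\neq b$, the functions $\phi_a$ and $\phi_b$ are linearly independent.
- **(N2)** For each $a$, the functions $\phi_a(s),\,s_1\phi_1(s),\dots,s_m\phi_m(s)$ are linearly independent.
- **(N3)** For each $\lambda\in(\mathbb R\setminus\{0\})^m$ other than $(1,\dots,1)$, there is $s\in Q$ with $\lambda\circ s\in Q$ and $\phi(\lambda\circ s)\neq\phi(s)$.

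**Examples:** For $m=1$, the conditions say exactly that $\phi$ is not even on $Q$. Indeed, (N1) is empty and (N2) holds for every non-constant function. Invariance under a scaling with $|\lambda|\neq1$ would force $\phi$ to be constant, by continuity at $0$.

For general $m$, suppose that $\phi$ is affine near $0$, with a gradient $\alpha$ that has no zero coordinate. Then (N2) and (N3) hold. Suppose also that $\phi$ has gradient $\beta$ on another open subset of $Q$, with distinct ratios $\beta_a/\alpha_a$. Then (N1) holds. A linear function plus one ReLU unit can thus suffice.

### 3.1. Identifiability

We first work at the population level. A *row* is a random pair $(u,u')$ in $\mathbb R^R\times\mathbb R^R$, consisting of a true embedding and a competing one. A *column* $(v,v')$ is a second such pair, independent of the row. We do not assume that $u'$ is a function of $u$, or that it has a density.

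**Theorem 3.1** (cf. Appendix C.1)**.** *Let $r\geqslant3$, and let $u,v$ have almost everywhere positive densities on $\mathcal D$, which may be unbounded. Let $\phi,\psi:\mathbb R^m\to\mathbb R$ be locally Lipschitz, with $\phi$ non-degenerate on $Q$. If*

$$\phi(z(u,v))=\psi(z(u',v'))\quad\text{almost surely},\tag{2}$$

*then there is a fixed $\gamma\in\mathcal G$ such that $\gamma(u',v')=(u,v)$ almost surely.*

*Sketch of proof.* The predictions of a row locally determine $u$, so $u$ is piecewise a Lipschitz function of $u'$. Differentiating (2) once gives a formula for the direction of each block of $v'$. The formula contains the unknown gradient $\nabla\phi(z(u,v))$, but it is linear in $v$ on each fiber of $z(u,\cdot)$. Two rows give two formulas for the same direction. Since $r\geqslant3$, their fibers intersect in positive dimension, and we can compare the formulas there by linear algebra. Conditions (N1) and (N2) force each block of $v'$ to be parallel to a linear image of one block of $v$. Condition (N3) fixes the lengths. □

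**Proposition 3.2.** *If a locally Lipschitz $\phi$ violates one of (N1)–(N3) with $Q=\mathbb R^m$, then the conclusion of Theorem 3.1 fails on every bounded $\mathcal D$, even for $\psi=\phi$.*

**Remark:** The least obvious condition is (N2). The decoder $(1+s_1)s_2$ satisfies (N1) and (N3), yet it admits non-linear changes of the embeddings.

### 3.2. Prediction Error Controls Embedding Error

From now on, $\mathcal D$ is bounded. The laws $\mu$ of $u$ and $\nu$ of $v$ have densities bounded above and below by positive constants on $\mathcal D$. A model is *admissible* if its decoder is $L$-Lipschitz and bounded by $L$, and its embeddings have norm at most $B$. We assume that the true model is admissible and that $\phi$ is non-degenerate on $Q$. Constants $C$ may depend on $\phi,\mu,\nu,m,r,L,B$.

**Theorem 3.3** (cf. Appendix C.2)**.** *Under these assumptions, every admissible model $(\psi,u',v')$ satisfies*

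$$\inf_{\gamma\in\mathcal G}\mathbb E\,\big|\gamma(u',v')-(u,v)\big|^2\ \leqslant\ C\,\mathbb E\,\big|\psi(z(u',v'))-\phi(z(u,v))\big|^2 .$$

The difficulty is that $\psi$ cannot be linearized. It may oscillate at exactly the scale of the embedding error, and might conceal that error. Proposition D.6 rules this out: an oscillating function of inner products has small operator norm, whereas the effect of an embedding error has approximately low rank.

### 3.3. Recovery from Sampled Entries

Draw $u_1,\dots,u_n\sim\mu$ and $v_1,\dots,v_n\sim\nu$ independently, and call this collection $\theta^*$. Let $\mathrm G$ be given by (1). We observe $N$ independent, uniformly chosen entries. Each carries independent noise which is centered given the entry and bounded by $1$.

For embeddings $\theta=((x_i),(y_j))$, let $M(\psi,\theta)_{ij}=\psi(z(x_i,y_j))$. Define

$$\|M\|=\frac{\|M\|_{\mathrm{Fr}}}n,\qquad\|\theta\|^2=\frac1n\sum_i|x_i|^2+\frac1n\sum_j|y_j|^2,\qquad d(\theta)=\inf_{\gamma\in\mathcal G}\|\gamma\theta-\theta^*\|,$$

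$$\varpi=\Big(\frac{\log n}n\Big)^{1/R},\qquad\varepsilon=\sqrt{\frac{n\log n}N}+\varpi .$$

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Corollary 3.4.** *Under the assumptions of Sections 3.2 and 3.3, w.h.p. every admissible $(\psi,\theta)$ satisfies*

$$d(\theta)\leqslant C\big(\|M(\psi,\theta)-\mathrm G\|+\varpi\big).$$

*Moreover, w.h.p. every minimizer of the empirical square loss over admissible models satisfies $d(\theta)\leqslant C\varepsilon$.*

For $m=1$, this proves in our setting the recovery of the latent matrix that Ledent & Alves (2024) observed experimentally. The same accuracy can be reached without solving a non-convex problem exactly.

**Theorem 3.5** (cf. Appendix B.2)**.** *Under the same assumptions, there is a randomized algorithm, running in time polynomial in $n$ and $N$, with the following guarantee. If $N\geqslant Cn\log n$, then w.h.p. its output $(\widehat\psi,\widehat\theta)$ satisfies*

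$$d(\widehat\theta)+\|M(\widehat\psi,\widehat\theta)-\mathrm G\|\leqslant C\left[\sqrt{\frac{n\log n}N}+\Big(\frac{\log n}n\Big)^{1/(mr)}\right].$$

*The algorithm depends on $\phi,\mu,\nu$ only through finitely many tuning constants.*

The first term dominates when $N\leqslant n^{1+2/R}$. Apart from its logarithm, it cannot be improved.

**Proposition 3.6.** *Suppose that the noise has density $\cos^2(\pi x/2)$ on $[-1,1]$. For large $n$ and $N\geqslant n$, every estimator satisfies $\mathbb E\,d(\widehat\theta)^2\geqslant n/(CN)$, even if it is given $\phi,\mu,\nu$ and all the $v_j$.*

## 4. Conclusion

For fixed rank $r\geqslant3$ and the embedding laws considered here, a non-degenerate Lipschitz decoder does not hide the latent matrices that it mixes. They are identifiable, and accurate admissible models must recover them. Under sparse uniform sampling, this can be done in polynomial time at nearly the best rate available with a known decoder. Our constants come from compactness arguments, and the algorithm enumerates a very large net of constant size. We do not propose it as a practical method.

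## A. Table of Notations

| Notation | Meaning |
|---|---|
| $x\wedge y=0$ | $x$ and $y$ are linearly dependent |
| $\xi^\perp$ | $\{v:z(\xi,v)=0\}$ |
| Transverse vectors | In every block, both are non-zero and their cosine lies in $(-\frac12,\frac12)$ |
| $\mathcal R$ | $[-\rho_2^2,\rho_2^2]^m$, the closure of the range of $z$ |
| $w(u,v)$ | $\nabla\phi(z(u,v))\circ v$, the gradient of the prediction in $u$ |
| Perturbation $e=(e_u,e_v)$ | Random vectors in $\mathbb R^R$ attached to the row and to the column respectively |
| $\Vert\cdot\Vert$ | $L^2$ norm, for random quantities |
| $z$, $z_\Delta$ | $z(u,v)$ and $z(u+\Delta_u,v+\Delta_v)$ |
| $\mathcal Je$ | $\langle\nabla\phi(z),\,z(e_u,v)+z(u,e_v)\rangle$ |
| $\mathfrak g$ | Infinitesimal symmetries: $e_u^a=P_au^a$, $e_v^a=(\kappa_aI-P_a^\top)v^a$, with arbitrary $P_a,\kappa_a$ |

Appendix B relies on Appendices C and D, and Appendix C relies on Appendix D.

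## B. Recovery Results

### B.1. From the Population to the Sample

**Lifting:** García Trillos & Slepčev (2015) prove the following for a density bounded above and below on a bounded connected Lipschitz domain of dimension $R\geqslant3$. W.h.p., the density can be transported to the empirical measure of $n$ samples by a map that moves each point by at most $C\varpi$.

Thus there is a uniformly distributed index $i(u)$ with $|u_{i(u)}-u|\leqslant C\varpi$, and likewise an index $j(v)$. We lift finite embeddings to a row and a column by setting $u'=x_{i(u)}$ and $v'=y_{j(v)}$. Lifting preserves norms. It changes embedding errors and prediction errors by at most $C\varpi$.

**A least squares bound:** Let $\widehat\ell$ be the empirical square loss. Consider a uniformly bounded family of matrices which has an entrywise $n^{-1/m}$-net of size $e^{O(n\log n)}$. The excess loss of $M$ on one observation is bounded, has mean $\|M-\mathrm G\|^2$, and has variance at most $C\|M-\mathrm G\|^2$. Apply Bernstein's inequality on the net and note that $n^{-1/m}\leqslant\varepsilon^2$. W.h.p., all members of the family satisfy

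$$\big|\widehat\ell(M)-\widehat\ell(\mathrm G)-\|M-\mathrm G\|^2\big|\leqslant\tfrac12\|M-\mathrm G\|^2+C\varepsilon^2 .$$

For any two members, it follows that

$$\widehat\ell(M)\leqslant\widehat\ell(M')+\varepsilon^2\quad\Longrightarrow\quad\|M-\mathrm G\|\leqslant2\|M'-\mathrm G\|+C\varepsilon .\tag{3}$$

Bounded Lipschitz functions on a cube in $\mathbb R^m$ have metric entropy $O(t^{-m})$ at scale $t$ (Kolmogorov & Tikhomirov, 1959). So (3) applies to families defined by one such function and $O(n)$ bounded parameters, on which the entries depend in a Lipschitz way.

*Proof of Corollary 3.4.* The first claim is Theorem 3.3 for the lifted model. The second follows from (3) with $M'=\mathrm G$. □

### B.2. Proof of Theorem 3.5

Split the sample into three equal parts, one for each stage. We choose small constants in the order $\eta$, then $\epsilon$ and $h$, then $\beta$, then $\tau$. The constant in $N\geqslant Cn\log n$ is chosen last. All statements hold w.h.p.

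**Stage 1: a coarse model.** Rounding the embeddings to a grid shows that $\mathrm G$ is entrywise within $\tau$ of a matrix with rank at most $k=k(\tau)$ and entries bounded by $L$. Minimize $\widehat\ell$ over the convex set

$$\{M:\|M\|_\infty\leqslant L,\ \|M\|_*\leqslant Ln\sqrt k\}.$$

Under uniform sampling, the excess risk over this set is $O(\sqrt{kn\log n/N})$. This is the trace norm bound of Foygel et al. (2011, Theorem 1), combined with the bounded differences inequality. We obtain $\widetilde M$ with $\|\widetilde M-\mathrm G\|\leqslant2\tau$.

Take a $\tau$-net $\mathcal A$ of the ball of radius $B$, and a $\tau$-net of the admissible decoders on $[-B^2,B^2]^m$. Both have constant size. For each decoder $\psi$ in the net, minimize $\|M(\psi,\theta)-\widetilde M\|^2$ approximately over $\theta\in\mathcal A^{2n}$ as follows:

1. Draw $q$ random columns and enumerate all their labelings by $\mathcal A$.
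2. For each labeling, give each row its best label against these columns.
3. Give each column its best label against all the rows.

One of the labelings agrees with an optimal solution. For that labeling, Hoeffding's inequality bounds the expected suboptimality by $C\sqrt{\log|\mathcal A|/q}$. Take $q$ to be a large constant, repeat $\lceil\log n\rceil$ times, and keep the best result over all decoders. This gives an admissible model with decoder $\psi^0$ and prediction error $O(\tau)$.

**Stage 2: uniform accuracy.** Refit each row over $\mathcal A$ by least squares on fresh observations, using $\psi^0$ and the columns from Stage 1. Refit each column against the rows from Stage 1 in the same way. Call the result $\theta^0=((x_i^0),(y_j^0))$.

Every row and column has at least $N/(6n)$ fresh observations. By Hoeffding's inequality and a union bound, each selected label has mean square error within $\tau$ of the best label's error.

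Apply Lemma C.1 to the lifted model from Stage 1. By part (i), the best label's error tends to zero uniformly as $\tau\to0$ and $n\to\infty$. By part (ii), every selected label is then close to the truth. Hence, for small $\tau$, there is $\gamma$ in a fixed compact subset of $\mathcal G$ after which

$$\|\theta^0-\theta^*\|_\infty\leqslant\beta,\qquad\sup_{\mathcal R}|\psi^0-\phi|\leqslant\beta .\tag{4}$$

Here $\|\theta\|_\infty$ is the largest norm of an embedding.

**Stage 3: convex refinement.** Let $\widehat\phi_a$ be the forward difference quotient of $\psi^0$ in coordinate $a$, with step $h$. Define a fixed linear operator by

$$(\widehat{\mathcal J}e)_{ij}=\sum_a\widehat\phi_a\big(z(x_i^0,y_j^0)\big)\big(\langle e_i^a,y_j^{0,a}\rangle+\langle x_i^{0,a},e_j^a\rangle\big).$$

Let $\mathcal C$ be the convex set of $\theta$ with $\|\theta-\theta^0\|_\infty\leqslant\epsilon$ and

$$\sum_i(x_i^a-x_i^{0,a})(x_i^{0,a})^\top=0,\qquad\sum_j\langle y_j^a-y_j^{0,a},y_j^{0,a}\rangle=0\qquad\text{for all }a.\tag{5}$$

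For $\lceil\log_2n\rceil$ steps, let $(g^{t+1},\theta^{t+1})$ minimize

$$\widehat\ell\big(M(g,\theta^t)+\widehat{\mathcal J}(\theta-\theta^t)\big)\tag{6}$$

to accuracy $\varepsilon^2$. The minimum is over $\theta\in\mathcal C$ and $L'$-Lipschitz functions $g$ bounded by $L$, where $L'$ is a large constant. The values of $g$ at the sampled points are subject only to linear constraints, so (6) is a convex program of polynomial size. Elsewhere, $g$ is defined by Lipschitz extension and clipping.

*The truth is feasible.* By (4), an image of $\theta^*$ under $\mathcal G$ is uniformly within $C\beta$ of $\theta^0$. A further symmetry within $C\beta$ of the identity enforces (5): solve the first equation for $P_a$, and then the second for $\kappa_a$. For small $\beta$, this image lies in $\mathcal C$ and its decoder is $L'$-Lipschitz.

For the analysis, apply the inverse symmetry to everything, so that this image becomes $(\phi,\theta^*)$. Norms and Lipschitz constants change only by bounded factors.

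*Contraction.* Let $E^t$ be the lift of $\theta^t-\theta^*$. The normalized linear functionals in (5) are bounded and vanish on $E^t$. On $\mathfrak g$ they have a bounded inverse, since the first determines $P_a$ and the second then determines $\kappa_a$. Hence

$$\|E^t\|\leqslant C\operatorname{dist}(E^t,\mathfrak g).\tag{7}$$

The difference quotients of $\phi$ are bounded and converge almost everywhere to $\phi_a$. By (4), $\widehat\phi_a$ is therefore close to $\phi_a$ in $L^2(\mathcal R)$ when $h$ and $\beta/h$ are small. It is also $C/h$-Lipschitz. Fact (F3) gives $\|(\widehat{\mathcal J}-\mathcal J)e\|\leqslant\eta\|e\|$. By Lemma D.2, the remainder

$$S^t=M(\phi,\theta^t)-\mathrm G-\widehat{\mathcal J}E^t$$

then satisfies $\|S^t\|\leqslant2\eta\|E^t\|+C\varpi$.

In (6), the feasible pair $(\phi,\theta^*)$ has prediction error $S^t$. The selected pair has prediction error

$$\widehat{\mathcal J}E^{t+1}-M(\phi-g^{t+1},\theta^t)+S^t .$$

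We apply (3), which holds uniformly over the possible values of $\theta^t$. It gives

$$\big\|\mathcal JE^{t+1}-M(\phi-g^{t+1},\theta^t)\big\|\leqslant C\eta\big(\|E^t\|+\|E^{t+1}\|\big)+C\varepsilon .$$

Now use Proposition D.6 with $e=E^{t+1}$ and with $\Delta$ equal to the lift of $\theta^t$ minus $(u,v)$. This $\Delta$ is uniformly within $C\varpi$ of $E^t$. Together with (7), we get

$$\|E^{t+1}\|\leqslant C\eta\big(\|E^t\|+\|E^{t+1}\|\big)+C\varepsilon,$$

where $C$ does not depend on $\eta$. For small $\eta$, it follows that $\|E^{t+1}\|\leqslant\frac12\|E^t\|+C\varepsilon$. The last iterate $\widehat\theta$ therefore has $d(\widehat\theta)\leqslant C\varepsilon$.

Finally, obtain $\widehat\psi$ by least squares over the same decoders, with $\widehat\theta$ fixed. Comparing it with $\phi$ in (3) bounds its prediction error by $C\varepsilon$. □

### B.3. Proof of Proposition 3.6

Fix a cube inside $\mathcal D$. Partition it into pairs of points that differ by $h$ in the first coordinate, where $h$ is a small constant multiple of $\sqrt{n/N}$, up to rounding. Reveal to the estimator the pair containing each $u_i$, or $u_i$ itself if it lies outside the cube.

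Given all the information, the $u_i$ are independent. Let $\sigma_i^2\leqslant h^2$ be the conditional variance of the first coordinate of $u_i$.

With probability bounded below, $u_i$ lies in the cube and row $i$ has at most $2N/n$ observations. The square root of the noise density is Lipschitz. On this event, the two possible laws of the row's observations thus have squared Hellinger distance at most $Ch^2N/n$, which is small. Their prior weights are comparable, so $\mathbb E\sigma_i^2\geqslant h^2/C$.

As $\gamma$ varies, the first coordinates of the row embeddings of $\gamma\widehat\theta$ stay in a subspace of $\mathbb R^n$ of dimension at most $R$. Its orthogonal projector $\Pi$ is determined by the estimator's output. Therefore

$$n\,\mathbb E\,d(\widehat\theta)^2\geqslant\mathbb E\sum_i(1-\Pi_{ii})\sigma_i^2\geqslant(n/C-R)h^2 .\qquad\square$$

## C. Identifiability and Stability

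### C.1. Exact Representations

*Proof of Theorem 3.1.* By continuity, (2) holds on $\Sigma\times\Sigma'$, where $\Sigma$ and $\Sigma'$ are the supports of the laws of the row and the column.

**Step 1: differentiating the identity.** Fix $(u,u')\in\Sigma$ with $u\in\mathcal D$. By Lemma D.1, there are finitely many $(v_k,v_k')\in\Sigma'$ such that $\phi$ is differentiable at each $z(u,v_k)$ and the vectors $w(u,v_k)$ span $\mathbb R^R$. For nearby $(\tilde u,\tilde u')\in\Sigma$, it follows that

$$|\tilde u-u|\leqslant C\max_k|\phi(z(\tilde u,v_k))-\phi(z(u,v_k))|\leqslant C'|\tilde u'-u'| .$$

The last inequality uses (2). The constants and the neighborhood depend on the point.

Group the points according to integer bounds on $C'$ and on the inverse radius of the neighborhood, and cut each group into pieces of small diameter. This gives countably many Borel pieces. On each, $u=A(u')$ for a Lipschitz map $A:\mathbb R^R\to\mathbb R^R$.

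Lipschitz maps preserve null sets, so $u'$ has a density. Almost surely, $u'$ is a density point of the projection of its piece and a differentiability point of $A$. The critical points of $A$ have a null image by the area formula. Hence $K=DA(u')^\top$ is almost surely invertible.

The same holds for columns, so $z(u',v')$ has a density. We can therefore differentiate (2) in $u'$. Writing $K^{ba}$ for the blocks of $K$, we obtain almost surely

$$\sum_a\phi_a(z(u,v))\,K^{ba}v^a\ \in\ \mathbb R\,v'^b\qquad\text{for every }b.\tag{8}$$

**Step 2: comparing two rows.** Fix $b$. Take two independent rows, with matrices $K_1,K_2$, and restrict to the event that $u_1,u_2$ are transverse. Put

$$T^a=\{u_1^a,u_2^a\}^\perp,\qquad T=\bigoplus_aT^a,\qquad s_i=z(u_i,v).$$

Each $T^a$ has dimension $r-2\geqslant1$. The fibers of $v\mapsto(s_1,s_2)$ are translates of $T$. By (F1), every fiber over $Q^2$ meets $\mathcal D$. For such a fiber, let $F\supset T$ be its linear span, and define linear maps on $F$ by

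$$\Lambda_iv=\sum_a\phi_a(s_i)K_i^{ba}v^a,$$

with $s_1,s_2$ held fixed. By (8), $\Lambda_1v\wedge\Lambda_2v=0$ for almost every $v\in\mathcal D$ in almost every fiber. This is a homogeneous polynomial identity, so it holds on $F$.

*Almost surely, neither map has rank one.* If one did, then $v'^b$ would lie on a fixed line for almost all columns in that fiber. To exclude this, fix a column $(v,v')$ with $v'^b\neq0$. Since competing embeddings have a density, only a null set of values $\tilde v$ gives positive conditional probability to $\tilde v'^b\in\mathbb Rv'^b$. By (F2), the random fiber $v+T$ almost surely meets this set in a null set.

*If $\Lambda_2$ has rank at least two, then $\Lambda_1$ is a multiple of $\Lambda_2$.* Let $\ell'_k$ and $\ell_k$ be the coordinates of $\Lambda_1$ and $\Lambda_2$, numbered so that $\ell_1,\ell_2$ are independent. We have $\ell_k'\ell_1=\ell_1'\ell_k$. Taking $k=2$ shows that $\ell_1'$ is a multiple of $\ell_1$, and the claim follows. Thus, almost everywhere,

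$$\Lambda_2\neq0\quad\Longrightarrow\quad\Lambda_1=\lambda(s_1,s_2)\,\Lambda_2\ \text{ on }F.\tag{9}$$

**Step 3: each block depends on one block.** Call $a$ *active* for a row if $K^{ba}$ does not vanish on $(u^a)^\perp$. For almost every pair of rows, $K_i^{ba}$ is non-zero on $T^a$ exactly when $a$ is active for row $i$. For an inactive index $k$, we have $K_i^{bk}v^k=s_{i,k}\,p_i^k$ for some vector $p_i^k$.

Each row has an active index. Otherwise $\Lambda_i$ would vanish on $T$, so it would have rank at most one and hence be zero. Then $\sum_ks_k\phi_k(s)p_i^k=0$ on $Q$. By (N2), all $p_i^k$ would vanish, contradicting the invertibility of $K_i$.

No $\phi_a$ vanishes identically on $Q$, so we can fix a typical $s_2$ for which $\Lambda_2$ is non-zero on $T$. Restricting (9) to $T^a$ gives, for almost every $s_1\in Q$,

$$\phi_a(s_1)K_1^{ba}=\lambda(s_1,s_2)\,\phi_a(s_2)K_2^{ba}\quad\text{on }T^a .$$

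So $\phi_a$ is a multiple of $\lambda(\cdot,s_2)$ for every $a$ that is active for the first row. By (N1), there is exactly one such $a$. It must also be active for the second row and, by symmetry, it is that row's only active index. Moreover, $K_1^{ba}=\kappa K_2^{ba}$ on $T^a$ for some $\kappa\neq0$, and $\lambda=\kappa\phi_a(s_1)/\phi_a(s_2)$.

Since $K_1^{ba}-\kappa K_2^{ba}$ vanishes on $T^a$, there are unique vectors $p_1^a,p_2^a$ with

$$(K_1^{ba}-\kappa K_2^{ba})v^a=s_{1,a}\,p_1^a-\kappa\,s_{2,a}\,p_2^a .$$

Evaluating (9) on the fiber now gives

$$\phi_a(s_2)\sum_{k=1}^ms_{1,k}\phi_k(s_1)\,p_1^k=\kappa\,\phi_a(s_1)\sum_{k=1}^ms_{2,k}\phi_k(s_2)\,p_2^k .$$

View this as an identity in $s_1$. By (N2), all $p_1^k$ vanish. By symmetry, so do all $p_2^k$.

Thus $K_i^{bk}=0$ for $k\neq a$, and $K_1^{ba}=\kappa K_2^{ba}$. By (F1), the index $a=\pi(b)$ is deterministic, and $K^{b,\pi(b)}$ is a multiple of a deterministic matrix $H_b$. As $K$ is invertible, $\pi$ is a permutation and each $H_b$ is invertible.

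For every $v\in\mathcal D$, the event $\phi_{\pi(b)}(z(u,v))\neq0$ has positive probability. Hence (8) shows that $v'^b$ is almost surely parallel to $H_bv^{\pi(b)}$.

**Step 4: matching rows and columns.** Apply a symmetry to the competing model so that $\pi$ and all $H_b$ are identities. Then $DA$ is block diagonal, with blocks $t_bI$ where $t_b\neq0$.

Steps 2 and 3, with rows and columns exchanged, give a permutation $\pi'$ and invertible matrices $P_b$ such that

$$u'^b\wedge P_b\,A(u')^{\pi'(b)}=0\quad\text{almost surely}.$$

Write $P_bu^{\pi'(b)}=\kappa u'^b$, where $\kappa\neq0$ may depend on the row. Differentiate at a density point, in a direction $y$ within block $b$. We obtain

$$u'^b\wedge\big(\mathbf 1\{\pi'(b)=b\}\,t_bP_by-\kappa y\big)=0\qquad\text{for all }y\in\mathbb R^r .$$

So $\pi'(b)=b$, and $P_b-(\kappa/t_b)I$ has its range in $\mathbb Ru'^b$. Compare two rows with non-parallel $u'^b$. The two matrices differ by a scalar matrix of rank at most two, which must be zero because $r\geqslant3$. Their common range lies in two distinct lines, so $P_b$ is scalar.

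We have shown that $u'=\lambda\circ u$ and $v'=\lambda'\circ v$, where $\lambda$ and $\lambda'$ are random vectors with non-zero coordinates.

**Step 5: the scales are constant.** Take independent rows with $u,\tilde u$ transverse, and put $\xi=u'-\tilde u'$. This vector has a density. By (F2), almost every $v\in\mathcal D\cap\xi^\perp$ belongs to a pair $(v,v')\in\Sigma'$ whose blocks are parallel. For such a pair, $z(u',v')=z(\tilde u',v')$. By (2) and continuity,

$$\phi(z(u,v))=\phi(z(\tilde u,v))\qquad\text{for all }v\in\mathcal D\cap\xi^\perp .$$

By (F1), this means that $\phi(s)=\phi(\tilde s)$ whenever $s,\tilde s\in Q$ and $\lambda\circ s=\tilde\lambda\circ\tilde s$. Condition (N3) gives $\lambda=\tilde\lambda$. So $\lambda$ is constant, and likewise $\lambda'$. □

*Proof of Proposition 3.2.* Suppose that (N1) fails, say $\phi_b=\kappa\phi_a$. If $\kappa=0$, we can replace $u^b$ by zero. Otherwise, blocks $a$ and $b$ enter only through $\langle(u^a,u^b),(v^a,\kappa v^b)\rangle$, and any rotation of $\mathbb R^{2r}$ can be used to mix them.

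If (N3) fails for some $\lambda$, replace $u$ by $\lambda\circ u$ on an open half of $\mathcal D$.

Suppose that (N2) fails, so that $\kappa\phi_a+\sum_bp_bs_b\phi_b=0$ with coefficients that are not all zero. Then $\phi$ is invariant under the flow of this vector field. If $\kappa=0$, then (N3) fails. Otherwise, take $\kappa=1$. The flow multiplies each $s_b$ by $e^{tp_b}$ and then adds $\int_0^te^{p_a\sigma}d\sigma$ to coordinate $a$. For a small non-zero $y\in\mathbb R^r$, define $t=t(u)$ by

$$\int_0^te^{-p_a\sigma}d\sigma=\langle u^a,y\rangle .$$

Set $u'^b=e^{tp_b}u^b$, and obtain $v'$ by adding $y$ to $v^a$. Then $z(u',v')$ is the image of $z(u,v)$ under the flow, so (2) holds. However, $v'$ is not a linear function of $v$. □

### C.2. Approximate Representations

**Lemma C.1.** *There is a compact set $\mathcal G_0\subset\mathcal G$ with the following property. Consider a sequence of admissible models whose prediction errors tend to zero. Along a subsequence, and after applying a fixed $\gamma\in\mathcal G_0$:*

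*(i) $(u',v')-(u,v)\to0$ in $L^2$, and $\psi\to\phi$ uniformly on $\mathcal R$.*

*(ii) For every $\epsilon>0$, the row error $\mathbb E|\psi(z(x',v'))-\phi(z(x,v))|^2$ is eventually bounded away from zero. This holds uniformly over $x\in\overline{\mathcal D}$ and $x'$ in a bounded set with $|x'-x|\geqslant\epsilon$. The same is true for columns.*

*Proof.* Pass to a subsequence along which the laws of the rows and columns converge weakly and the decoders converge locally uniformly. The limit satisfies (2), so Theorem 3.1 gives (i).

Write the limiting embeddings as the image of $(u,v)$ under a symmetry with parameters $P_a,\kappa_a$. Admissibility bounds $P_a$ and $\kappa_aP_a^{-\top}$. It also gives $\|\phi_{\pi(a)}\|_{L^\infty(Q)}\leqslant L|\kappa_a|$, which bounds $|\kappa_a|$ from below. These bounds define a compact subset of $\mathcal G$.

If (ii) fails, a further limit gives $x'\neq x$ with $\psi_\infty(z(x',v))=\phi(z(x,v))$ for all $v\in\mathcal D$. Here $\psi_\infty=\phi$ on $\mathcal R$. If $x^a\notin\mathbb Rx'^a$, we can move $v^a$ so as to change $z(x,v)_a$ while fixing $z(x',v)$. Then $\phi_a=0$ on $Q$, contrary to (N2). So $x'=\lambda\circ x$ with all $\lambda_a\neq0$, and (N3) gives $x'=x$, a contradiction. □

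*Proof of Theorem 3.3.* Suppose that, along some sequence, the ratio of the prediction error $\mathcal E$ to the embedding error tends to zero. Both errors are measured in $L^2$. The embedding error is bounded, so $\mathcal E\to0$. Apply Lemma C.1 and put $\Delta=(u'-u,v'-v)$.

Fix a small $\epsilon$. By part (ii), the rows and columns whose perturbation exceeds $\epsilon$ have probability $O(\mathcal E^2)$. Replace their embeddings by the true ones. This changes both $\Delta$ and the predictions by $O(\mathcal E)$ in $L^2$.

Next, apply a symmetry tending to the identity so that

$$\mathbb E[\Delta_u^a(u^a)^\top]=0,\qquad\mathbb E\langle\Delta_v^a,v^a\rangle=0\qquad\text{for all }a.$$

The first equation is solved for $P_a$, and the second for $\kappa_a$. These functionals are invertible on $\mathfrak g$, so $\|\Delta\|\leqslant C\operatorname{dist}(\Delta,\mathfrak g)$. Eventually, we also have $\|\Delta\|_\infty\leqslant2\epsilon$.

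Let $g=\phi-\psi$. For any $\eta>0$ and small enough $\epsilon$, Lemma D.2 gives

$$\|\mathcal J\Delta-g(z_\Delta)\|\leqslant O(\mathcal E)+\eta\|\Delta\| .$$

Proposition D.6 with $e=\Delta$ then gives $\|\Delta\|\leqslant O(\mathcal E)+C\eta\|\Delta\|$, where $C$ does not depend on $\eta$. Taking $\eta$ small shows that the embedding error is $O(\mathcal E)$, a contradiction. □

## D. Important Tools

### D.1. Geometry of the Fibers

In the bounded case, changing the densities of $u$ and $v$ changes all $L^2$ norms by bounded factors. We therefore take both laws to be uniform on $\mathcal D$ in this appendix. Facts (F1) and (F2) and Lemma D.1 also hold in the unbounded case.

**(F1)** If $u,\tilde u\in\overline{\mathcal D}$ are transverse, then every $(s,\tilde s)\in Q^2$ equals $(z(u,v),z(\tilde u,v))$ for some $v\in\mathcal D$. Indeed, the minimum norm solution in each block has norm at most $\rho_2/2$. Since $r\geqslant3$, we can add an orthogonal vector to reach the shell. In particular, $z(u,\mathcal D\cap\xi^\perp)\supset Q$ whenever $\xi$ is transverse to $u$.

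Also, any two points of $\mathcal D$ have a non-empty open set of common transverse partners. So a function of a row that agrees on almost every transverse pair is almost surely constant.

**(F2)** Let $V^1,\dots,V^m$ be random subspaces of $\mathbb R^r$ of a fixed positive dimension. Suppose that their joint law is absolutely continuous with respect to the rotation invariant one. Then any fixed null set of $\mathbb R^R$ almost surely meets $\bigoplus_aV^a$ in a relatively null set. This is Fubini's theorem in polar coordinates.

**(F3)** If all blocks of $x$ have norm at least $\rho_1/2$, then $z(x,v)$ has density at most $C$. Conditioning on the row or the column gives

$$\big\|f(z)\,(|e_u|+|e_v|)\big\|\leqslant C\|f\|_{L^2(\mathcal R)}\|e\| .$$

Moreover, the density of $z$ is bounded below on $2Q$.

**Lemma D.1.** *Let $V=\bigoplus_aV^a$ be a product of subspaces with $z(u,V\cap\mathcal D)\supset Q$. If $\langle y,w(u,v)\rangle=0$ for almost every $v\in V\cap\mathcal D$ with $z(u,v)\in Q$, then $y\perp V$.*

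*Proof.* For almost every $s\in Q$, we have $\sum_a\phi_a(s)\langle y^a,v^a\rangle=0$ on an open part of the fiber over $s$. No $\phi_a$ vanishes identically. Moving within the fiber therefore shows that $\langle y^a,v^a\rangle=\kappa_a\langle u^a,v^a\rangle$ on $V^a$, for some $\kappa_a$. Then $\sum_a\kappa_as_a\phi_a(s)=0$, and (N2) gives $\kappa=0$. □

### D.2. The Linearized Problem

**Lemma D.2.** *For every $\eta>0$, if $\|\Delta\|_\infty$ is small enough then $\|\phi(z_\Delta)-\phi(z)-\mathcal J\Delta\|\leqslant\eta\|\Delta\|$.*

*Proof.* Define

$$f_t(s)=\sup_{0<|y|\leqslant t}\frac{|\phi(s+y)-\phi(s)-\langle\nabla\phi(s),y\rangle|}{|y|}.$$

These functions are uniformly bounded and tend to zero almost everywhere as $t\to0$. With $t=C\|\Delta\|_\infty$, the remainder is at most $C(f_t(z)+t)(|\Delta_u|+|\Delta_v|)$. Now apply (F3). □

**Lemma D.3.** *Let $e=(A(u),A'(v))$ be square integrable. If $\mathcal Je$ is a function of $z$ on the event $z\in Q$, then $e\in\mathfrak g$.*

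*Proof.* Take $u,u\pm\xi\in\mathcal D$, with $\xi$ transverse to $u$. For $v\in\xi^\perp$, the three rows give the same value of $z$. Taking the second difference of the assumed identity removes both $A'$ and the unknown function of $z$. By (F2), this is valid for almost every $(u,\xi)$ and almost every such $v$. Lemma D.1 gives

$$\big(A^a(u+\xi)-2A^a(u)+A^a(u-\xi)\big)\wedge\xi^a=0 .$$

Near any point of $\mathcal D$, this holds for all small $\xi$ in an open cone after mollifying $A$. For the mollified function, $\partial_\xi^2A^a\wedge\xi^a=0$. This identity is polynomial in $\xi$, so it holds for all $\xi$. Divisibility of polynomials gives $\partial_\xi^2A^a=2\langle\omega_a(u),\xi\rangle\xi^a$ for some smooth $\omega_a$.

Polarize this formula and use the symmetry of third derivatives. We obtain

$$\langle\partial_\xi\omega_a,\xi\rangle\zeta^a+\langle\partial_\xi\omega_a,\zeta\rangle\xi^a=2\langle\partial_\zeta\omega_a,\xi\rangle\xi^a .$$

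Hence $\langle\partial_\xi\omega_a,\zeta\rangle=2\langle\partial_\zeta\omega_a,\xi\rangle$ for generic $\xi,\zeta$. Exchanging $\xi$ and $\zeta$ shows that $\omega_a$ is constant.

The mollifications thus lie in a fixed finite-dimensional space of polynomials, and so does their limit. Since $\mathcal D$ is connected, and the same argument applies to $A'$,

$$A^a(u)=\langle\omega_a,u\rangle u^a+\sum_bP_{ab}u^b+p_a,\qquad A'^a(v)=\langle\omega_a',v\rangle v^a+\sum_bP'_{ab}v^b+p_a' .$$

For almost every $s\in Q$, the function $\mathcal Je$ is constant on the fiber $z=s$. This fiber is preserved by $u^a\mapsto t_au^a$, $v^a\mapsto v^a/t_a$. Under this substitution, $\mathcal Je$ becomes a Laurent polynomial in $t$ which is constant near $(1,\dots,1)$. We compare its coefficients.

- The coefficient of $t_b$ gives $\sum_as_a\phi_a(s)\omega_a^b+\phi_b(s)p_b'=0$. By (N2), all $\omega_a$ and $p'_b$ vanish. The coefficients of $1/t_b$ give the same for $\omega_a'$ and $p_b$.
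- For $a\neq b$, the coefficient of $t_b/t_a$ gives $\phi_a(s)P_{ab}+\phi_b(s)(P'_{ba})^\top=0$. By (N1), both matrices vanish.
- What remains is $\sum_a\phi_a(s)\langle(P_{aa}+(P'_{aa})^\top)u^a,v^a\rangle$. Moving $v^a$ orthogonally to $u^a$ shows that every $u^a$ is an eigenvector of $P_{aa}+(P'_{aa})^\top$. So this matrix is scalar.

Therefore $e\in\mathfrak g$. □

**Lemma D.4.** *Let $We=\mathbf 1_Q(z)\,(\mathcal Je-\mathbb E[\mathcal Je\mid z])$. Every square integrable perturbation satisfies $\operatorname{dist}(e,\mathfrak g)\leqslant C\|We\|$. Moreover, the functions $\mathbf 1_Q\,\mathbb E[\mathcal Je\mid z]$ with $\|e\|\leqslant1$ lie in a fixed compact subset of $L^2(Q)$.*

*Proof.* The matrix $I(u)=\mathbb E_v[\mathbf 1_Q(z)ww^\top]$ is positive definite on $\overline{\mathcal D}$ by Lemma D.1. It is continuous in $u$, as one sees by approximating $\mathbf 1_Q\phi_a\phi_b$ in $L^1$ by continuous functions and using (F3). So it is uniformly positive definite.

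First let $e=(A(u),A'(v))$. Then

$$\|We\|^2=\mathbb E\langle A,I(u)A\rangle+\mathbb E\langle A',I(v)A'\rangle+2\,\mathbb E\big[\mathbf 1_Q\langle A,w(u,v)\rangle\langle A',w(v,u)\rangle\big]-\big\|\mathbf 1_Q\mathbb E[\mathcal Je\mid z]\big\|^2 .$$

The third term has a bounded integral kernel. By (F3), so does the map $e\mapsto\mathbf 1_Q\mathbb E[\mathcal Je\mid z]$. Both operators are therefore compact. Thus $W^*W$ is a uniformly positive operator plus a compact one, and is bounded below on the orthogonal complement of its kernel. By Lemma D.3, that kernel lies in $\mathfrak g$.

In general, write $e=\bar e+e^\perp$, where $\bar e=(\mathbb E[e_u\mid u],\mathbb E[e_v\mid v])$. Then $We=W\bar e+\mathbf 1_Q\mathcal Je^\perp$, and the two terms are orthogonal. The row and column parts of the second term are also orthogonal, so its norm is at least $\|e^\perp\|/C$. □

### D.3. Oscillating Decoders

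**Lemma D.5.** *Let $g_k\to0$ uniformly, where the $g_k$ are uniformly Lipschitz and supported in $2Q$. Then, on any fixed ball of $\mathbb R^R$, the kernels $\partial_ag_k(z(x,y))$ tend to zero in $L^2$ operator norm.*

*Proof.* The kernel $e^{i\langle\omega,z(x,y)\rangle}$ is a tensor product of rescaled Fourier transforms on $\mathbb R^r$. By Plancherel's theorem and the trivial bound, its operator norm on a fixed ball is at most $C\prod_b\min(1,|\omega_b|^{-r/2})$. This is integrable in $\omega$ because $r\geqslant3$. By Fourier inversion, the norm in the statement is at most

$$C\int\big|\widehat{\partial_ag_k}(\omega)\big|\prod_b\min(1,|\omega_b|^{-r/2})\,d\omega .$$

We have $|\widehat{\partial_ag_k}(\omega)|\leqslant\min(C,|\omega|\,\|g_k\|_{L^1})$, so dominated convergence applies. □

**Proposition D.6.** *There is $C_0$ such that, for all $L',\eta>0$, the following holds for small enough $\epsilon$. If $\|\Delta\|_\infty\leqslant\epsilon$, $\|e\|\leqslant\epsilon$ and $g$ is $L'$-Lipschitz, then*

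$$\operatorname{dist}(e,\mathfrak g)\leqslant C_0\|\mathcal Je-g(z_\Delta)\|+\eta\,(\|e\|+\|\Delta\|).$$

*Proof.* Put $\delta=\|e\|+\|\Delta\|$ and $\mathcal E=\|\mathcal Je-g(z_\Delta)\|$. It suffices to consider sequences with $\delta>0$, $\delta\to0$ and $\|\Delta\|_\infty\to0$. Taking $C_0\geqslant1$, we may assume that $\mathcal E\leqslant\delta$.

Then $\|g(z)\|\leqslant C\delta$, and (F3) gives $\|g\|_{L^2(2Q)}\leqslant C\delta$. Since $g$ is Lipschitz, it tends to zero uniformly on $2Q$.

Let $\Gamma=(g(z_\Delta)-g(z))/\delta$. As $We$ is orthogonal to all functions of $z$,

$$\|We\|^2=\mathbb E[We\cdot\mathcal Je]\leqslant\|We\|\,\mathcal E+\delta\,\mathbb E[We\cdot\Gamma].\tag{10}$$

We will show that the last term is $o(\delta^2)$. Then $\|We\|\leqslant\mathcal E+o(\delta)$, and Lemma D.4 completes the proof.

Multiply $g$ by a smooth cutoff that equals one on $\frac32Q$ and is supported in $2Q$. Since $We$ vanishes unless $z\in Q$, this eventually leaves the last term of (10) unchanged. The functions $g$ remain uniformly Lipschitz, so $\|\Gamma\|\leqslant C$.

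**Step 1: reduction to products.** Approximate each $\mathbf 1_Q\phi_a$ by a polynomial in $L^2(\mathcal R)$. By the compactness in Lemma D.4, we can also approximate $\mathbf 1_Q\mathbb E[\mathcal Je\mid z]/\delta$ by one of finitely many polynomials. By (F3), $We/\delta$ is then within any prescribed $L^2$ distance of a sum of products $FF'$. Here $F$ depends on the row and $F'$ on the column. The number of products and the norms of their factors are bounded along the sequence. So it suffices to prove that

$$\sup_{\|F\|,\|F'\|\leqslant1}\mathbb E[FF'\Gamma]\to0 .\tag{11}$$

**Step 2: removing large displacements.** Fix a large $M$. Conditionally on any row, (F3) shows that $g(z)$ and $g(z(u+\Delta_u,v))$ have second moments at most $C\delta^2$. Replacing $v$ by $v+\Delta_v$ changes the latter by at most $C|\Delta_v|$. Hence $\mathbb E[\Gamma^2\mid\text{row}]\leqslant C$.

The rows with $|\Delta_u|>M\delta$ have probability at most $M^{-2}$. They therefore contribute at most $C/M$ to (11). We discard them, and treat the columns in the same way.

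**Step 3: making the densities bounded.** Add to $\Delta_u$ and $\Delta_v$ independent vectors, uniform in the ball of radius $\delta/M$. This changes $\Gamma$ by at most $C/M$. For $0<t\leqslant1$, put $u_t=u+t\Delta_u$ and $v_t=v+t\Delta_v$.

Given a retained row, $u_t$ is uniform in a ball of radius $t\delta/M$. This ball can contain a point $x$ only if $|u-x|\leqslant2tM\delta$. So the law of $u_t$, restricted to retained rows, has density at most $C(2M^2)^R$. The same holds for $v_t$.

**Step 4: cancellation.** Since $z(u_t,v_t)$ has a density for each $t$, the chain rule gives, almost surely,

$$\Gamma=\int_0^1\sum_a\partial_ag\big(z(u_t,v_t)\big)\,\frac{\langle\Delta_u^a,v_t^a\rangle+\langle u_t^a,\Delta_v^a\rangle}{\delta}\,dt .$$

Expand the inner products, multiply by $FF'$, and condition on $u_t$ and $v_t$. For each $t$, we obtain $2R$ terms of the form

$$\iint f(x)f'(y)\,\partial_ag(z(x,y))\,dx\,dy .$$

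The functions $f,f'$ are supported in a fixed ball. By Steps 2 and 3, their $L^2$ norms are bounded in terms of $M$ alone. By Lemma D.5, these terms tend to zero uniformly in $t,F,F'$. The upper limit in (11) is thus at most $C/M$, and $M$ was arbitrary. □

## E. Future Directions

1. Does Theorem 3.1 hold for $r=2$? It fails on shells for $r=1$, where cubing all embeddings can be undone by the decoder.
2. How do the constants depend on $m$ and $r$, and which part of this dependence is unavoidable for efficient algorithms?
3. What is the optimal embedding error when $N\gg n^{1+2/(mr)}$? The term $\varpi$ comes from our lifting argument, and we do not claim that it is sharp.
4. If the rank is overestimated, a latent matrix $Z$ can be replaced by the matrix with entries $Z_{ij}+Z_{ij}^3$. Does Schatten regularization select the true latent matrices in that case?
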